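# SMOOTHNESS LIMITS OF DYNAMIC ARCHIMEDEAN COPULA MODELS FOR RANK-TRACKING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-tracking probabilities (RTPs) can be estimated by fitting an Archimedean copula to each pair of time points. We ask how smoothly a subject's rank can move if all of these pairwise models are correct. For nonconstant ranks with a square-integrable velocity, we show that the velocity must be at least as rough in mean square as Brownian motion, whatever the generators are and however they vary with time. For nonconstant ranks that are smoother than this, the Kullback–Leibler distance from the lag-$h$ copula to the whole Archimedean class, integrated over time, is at least of order $h^2$. An example shows that the smoothness threshold is sharp. The Frank and Clayton families are more restrictive. If nonconstant ranks are continuous in probability and have these pairwise copulas, then almost every rank trajectory has infinite $p$-variation, for a universal $p>1$.

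**Key words and phrases:** Archimedean copula, compatibility, dynamic copula model, model misspecification, rank-tracking probability, sample path regularity.

## 1. Introduction

Longitudinal studies are often used to decide whether a subject who ranks high on a risk factor at one age will still rank high later. Wu and Tian (2013) measured this persistence by the rank-tracking probability (RTP). Because few subjects are seen at any given pair of ages, Zhang, Wu and Wu (2024) proposed fitting a copula to each pair and smoothing the fitted probabilities. Their candidates are the Frank, Clayton, and Gumbel families, all of which are Archimedean. Their estimator has an asymptotic bias term that vanishes when the selected family is correct.

A second approach models the trajectories themselves, usually as smooth random curves. Examples include the spline mixed-effects models of Rice and Wu (2001) and the rank dynamics of Chen, Dawson and Müller (2020), who estimate the derivative of a subject's rank. It is natural to ask whether the two descriptions can hold together. Can a population of smooth curves have an Archimedean copula at every pair of ages?

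The compatibility results known to us do not answer this question. Joe (1997, Chap. 3) gives conditions on a fixed finite set of bivariate margins. Nested Archimedean copulas (McNeil (2008)) provide compatible margins whose parameters follow a tree. Bücher and Klein (2026) review the consistency requirements for copula models of whole processes. The closest impossibility result is that of Lagerås (2010): if $n\ge3$ terms of a Markov chain have an $n$-dimensional Archimedean copula, then they are independent. That result uses the Markov property and a single generator for the joint distribution. A dynamic copula model has neither, because it specifies only pairs and gives each pair its own generator.

We show that this freedom is not enough. For nonconstant ranks with a square-integrable velocity, the mean squared increment of the velocity and the error of the best Archimedean approximation cannot both be $o(h)$ at lag $h$. In this sense, an exact Archimedean model allows at most $3/2$ mean-square derivatives. We assume no stationarity, no Markov property, and no smoothness of the generators, and the order $h$ is sharp for both terms. For the Frank and Clayton families, we find an obstruction at four time points. For nonconstant ranks that are continuous in probability, it excludes even trajectories of bounded variation.

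Section 2 defines the rank process and the dynamic copula model. Section 3 states the smoothness limits, and Section 4 gives two examples that establish sharpness. Section 5 discusses the scope of the results. Complete proofs follow in the Supplementary Material.

## 2. Rank Trajectories and RTPs

### 2.1. The rank process

Let $\mathcal T$ be a bounded open interval, and let $\mathcal T_h=\{t\in\mathcal T:t+h\in\mathcal T\}$. Suppose that the outcome $Y(t)$ has a continuous survival function $S_t$ for each $t\in\mathcal T$. The rank $U_t=S_t(Y(t))$ is the fraction of the population above the subject, and is uniform on $(0,1)$. If $C_{s,t}$ is the distribution function of $(U_s,U_t)$, then the quantile-based RTP is

$$RTP_{\alpha_1,\alpha_2}(s,t)=\frac{C_{s,t}(1-\alpha_1,1-\alpha_2)}{1-\alpha_1}.\tag{2.1}$$

Perfect tracking corresponds to the copula $M(u,v)=\min(u,v)$. As in Zhang, Wu and Wu (2024), $C_{s,t}$ is the survival copula of the outcomes. Replacing $Y$ with $-Y$ gives the same results for the ordinary copula.

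### 2.2. Dynamic Archimedean copulas

A copula is Archimedean if $C(u,v)=\psi\{\varphi(u)+\varphi(v)\}$. Here the generator $\varphi:[0,1]\to[0,\infty]$ is continuous, convex, and strictly decreasing with $\varphi(1)=0$, and $\psi$ is its inverse, extended by zero. The Frank, Clayton, and Gumbel families have generators

$$-\log\frac{1-e^{-\theta u}}{1-e^{-\theta}},\qquad \frac{u^{-\theta}-1}{\theta},\qquad(-\log u)^\theta,$$

respectively. Each family increases with $\theta$ and approaches $M$ only as $\theta\to\infty$ (Nelsen (2006, Chap. 4)).

Let $\mathcal A$ consist of $M$ and all Archimedean copulas. We say that the *dynamic Archimedean model holds* if $C_{s,t}\in\mathcal A$ for all $s<t$. Throughout, $Z$ is a standard logistic variable with distribution function $F(z)=(1+e^{-z})^{-1}$, and $\|\cdot\|$ denotes an $L^2$ norm.

## 3. Smoothness Limits for Dynamic Copulas

### 3.1. Roughness and approximation error

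We use the following assumptions.

**C1.** There is a jointly measurable process $V$, the rank velocity, such that $\int_{\mathcal T}EV_t^2\,dt<\infty$ and $U_t-U_s=\int_s^tV_r\,dr$ almost surely for all $s<t$.

**C2.** The ranks are not constant, that is, $P(U_s\ne U_t)>0$ for some $s<t$.

We measure the roughness of the velocity by

$$\omega(h)^2=\sup_{0<r\le h}\int_{\mathcal T_r}E(V_{t+r}-V_t)^2\,dt.\tag{3.1}$$

This is of order $h$ for a Brownian velocity, and is $O(h^2)$ when the acceleration is square integrable.

For a pair $(U,U')$ with copula $C$, let $k_h^C(u,x)=P(U'\le u+hx\mid U=u)$. This is a tracking probability for a subject whose initial rank is $u$. Write $k_h(t,u,x)$ when $C=C_{t,t+h}$. The error of the best Archimedean approximation at lag $h$ is

$$\Delta(h)=\int_{\mathcal T_h}\ \inf_{C\in\mathcal A}\int_0^1\!\!\int_{\mathbb R}\big|k_h(t,u,x)-k_h^C(u,x)\big|\,e^{-|x|}\,dx\,du\ dt.\tag{3.2}$$

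The infimum is measurable in $t$, because it is a Lipschitz function of $k_h(t,\cdot,\cdot)$. It is taken separately at each pair of times, so (3.2) covers every rule for selecting an Archimedean family and its parameters.

### 3.2. Results for arbitrary generators

The first theorem shows that even an approximately Archimedean model determines the shape of the velocity distribution.

**Theorem 1.** *If* C1 *holds and $\liminf_{h\downarrow0}\Delta(h)=0$, then there is a measurable function $\sigma\ge0$ such that, for almost every $(t,u)$, the conditional distribution of $V_t$ given $U_t=u$ is that of $\sigma(t,u)Z$.*

Smooth trajectories can have logistic velocities, as Section 4.2 shows. Our main result is that they then fail at the next order.

**Theorem 2.** *If* C1–C2 *hold, then*

$$\liminf_{h\downarrow0}\ \frac{\omega(h)^2+\Delta(h)}{h}>0.\tag{3.3}$$

**Corollary 1.** *Suppose that* C1–C2 *hold. Each of the following holds for some $c>0$ and all sufficiently small $h$.*

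*(a) If the dynamic Archimedean model holds, then $\omega(h)^2\ge ch$.*

*(b) If $\omega(h)^2=o(h)$, then $\Delta(h)\ge ch$ and*

$$\int_{\mathcal T_h}\inf_{C\in\mathcal A}\mathrm{KL}(C_{t,t+h}\,\|\,C)\,dt\ge ch^2,\tag{3.4}$$

*where* KL *is the Kullback–Leibler divergence and the integral may be read as a lower integral.*

**Remark 1.** Suppose that $Y$ has an absolutely continuous derivative with $\int_{\mathcal T}E\{Y'(t)^4+Y''(t)^2\}dt<\infty$. Suppose also that $S_t(y)$ has bounded continuous partial derivatives of orders one and two in $(t,y)$. By the chain rule, C1 holds and $\int_{\mathcal T} E(V_t')^2dt<\infty$, so $\omega(h)=O(h)$. Thus a random-slope or cubic-spline mixed model satisfying these conditions has Archimedean copulas at all pairs of times only if no subject ever changes rank. No choice of the random-effects distribution avoids this.

**Remark 2.** Theorem 4 of Zhang, Wu and Wu (2024) contains a bias term $b(t_1,t_2)$, the difference between the selected and true copulas at $(1-\alpha_1,1-\alpha_2)$. Under Corollary 1(b), every small lag $h$ has a set of times $t$ of positive measure at which $b(t,t+h)\ne0$ for some $(\alpha_1,\alpha_2)$. This remains true if the candidate set is enlarged to all of $\mathcal A$.

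### 3.3. Results for the Frank and Clayton families

For these two families, we do not need C1. The next theorem says that four nearby ranks cannot be almost equally spaced along a line in $L^2$.

**Theorem 3.** *There is an $\epsilon\in(0,1)$ with the following property. If $0<r\le\epsilon$, then there are no uniform variables $U_0,\dots,U_3$ such that each pair has a Frank or Clayton copula and*

$$\big|\,\|U_i-U_j\|-|i-j|\,r\,\big|\le\epsilon r\qquad\text{for all } i,j.\tag{3.5}$$

The $p$-variation of a function $f$ is the supremum of $\sum_i|f(t_i)-f(s_i)|^p$ over finite collections of nonoverlapping intervals $[s_i,t_i]$.

**Theorem 4.** *There is a universal $p>1$ with the following property. Suppose that $U_t$ is continuous in probability,* C2 *holds, and each $C_{s,t}$ is a Frank copula, a Clayton copula, or $M$. Then $t\mapsto U_t$ has infinite $p$-variation almost surely. Moreover, for every $\alpha\in(0,1)$,*

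$$\sup_{s<t}\frac{1-RTP_{\alpha,\alpha}(s,t)}{(t-s)^{1/p}}=\infty.\tag{3.6}$$

**Remark 3.** The family may change from one pair of times to another in both theorems. Within either family, $\|U_s-U_t\|$ is asymptotically proportional to $1/\theta$, and so is one minus Kendall's tau. Hence no Frank process and no Clayton process has the autoregressive specification $\tau(s,t)=\rho^{|t-s|}$ with $0<\rho<1$. It already fails at four equally spaced and sufficiently close visits.

## 4. Two Examples

We now show that either term in (3.3) can be negligible while the other is of order $h$. Let $\Lambda(x)=\exp(-e^{-x})$, and let $E_1,E_2,\dots$ be independent standard exponential variables. Each example is a process $X_t$ with marginal distribution function $\Lambda$. We take $Y(t)=-X_t$, so that $U_t=\Lambda(X_t)$.

### 4.1. An exact model at the threshold

We use a max-mixture of Brown–Resnick processes, as introduced by Engelke, Kabluchko and Schlather (2015). The mixing law comes from the normal mixture representation of $z$ distributions (Barndorff-Nielsen, Kent and Sørensen (1982)). Put

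$$a(h)=\frac{|h|}{1+|h|},\qquad \gamma(h)=\sum_{k\ge1}\frac{2a(h)^2}{k\{k-a(h)\}}E_k.\tag{4.1}$$

Given $\gamma$, let $W$ be a centered Gaussian process with $W(0)=0$ and $\mathrm{Var}\{W(t)-W(s)\}=\gamma(t-s)$. Take independent copies $(\gamma_i,W_i)$ and an independent Poisson process $\{\xi_i\}$ with intensity $e^{-x}dx$. Define

$$X_t=\max_i\{\xi_i+W_i(t)-\gamma_i(t)/2\}.\tag{4.2}$$

### 4.2. A smooth model with the smallest order of error

Let $Q$ solve $Q''=e^{-Q}-1$, with $Q(0)\sim\Lambda$ and $Q'(0)\sim N(0,1)$ independent of each other and of the $E_k$. Define

$$X_t=Q(\nu t),\qquad \nu=\Big(\sum_{k\ge1}2E_k/k^2\Big)^{1/2}.\tag{4.3}$$

The factor $\nu$ turns a standard normal variable into a standard logistic one (Andrews and Mallows (1974)).

**Theorem 5.** *Both processes are well defined and satisfy* C1–C2.

*(a) Under* (4.2)*, $C_{s,t}$ is the Gumbel copula with $\theta=1+1/|t-s|$. Thus $\Delta(h)=0$, and $\omega(h)^2\asymp h$.*

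*(b) Under* (4.3)*, the trajectories are infinitely differentiable, $\omega(h)^2=O(h^2)$, and $\Delta(h)\asymp h$.*

## 5. Discussion

A dynamic copula model is specified one pair of times at a time, but it restricts the whole trajectory. For nonconstant ranks that are continuous in probability, the Frank and Clayton families force infinite variation. The Gumbel family permits a square-integrable velocity with $\omega(h)\asymp h^{1/2}$, and no choice of Archimedean generators permits a smoother one. These families therefore differ in the trajectories they allow, as well as in their tail dependence.

The results have limitations. They concern short lags and do not rule out a good fit at a few widely spaced visits. They apply to the underlying outcome, because independent measurement errors destroy continuity in probability. Corollary 1 bounds the error in the conditional distributions, and an RTP at one chosen pair of percentiles may still be fitted exactly. Finally, we have not determined the best exponent in Theorem 4, nor whether any process satisfies its hypotheses.

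## Supplementary Material

We write $\lesssim$ for an inequality up to a constant that does not depend on $h$.

### S1. Proof of Theorem 1

In S1 and S2, we use the absolutely continuous version of $U$. Let $D_t=(U_{t+h}-U_t)/h$. Take $k_h(t,u,\cdot)$ and $q(t,u,\cdot)$ to be jointly measurable conditional distribution functions of $D_t$ and $V_t$, respectively, given $U_t=u$. Jensen's inequality and the continuity of translation in $L^2$ give

$$\int_{\mathcal T_h}E(D_t-V_t)^2dt\le\omega(h)^2\to0.\tag{S.1}$$

Writing $k(u,x)$ for $k_h(t,u,x)$, define

$$\begin{aligned}R_h(t,u,x,y)={}&k(u-hx,x)\,k(u,y)\,k(u+hy,-x-y)\\&-k(u,-x)\,k(u+hy,-y)\,k(u-hx,x+y).\end{aligned}$$

The next lemma uses Abel's criterion for Archimedean copulas (see Genest and MacKay (1986)). We eliminate the generator by multiplying around a cycle, as in Kolmogorov's criterion for reversibility.

**Lemma 1.** *The integral of $|R_h|$ over a compact subset of $\mathcal T\times(0,1)\times\mathbb R^2$ is $O(\Delta(h))$. So is the integral of $|R_h(t,u,x,x)|$ over a compact subset of $\mathcal T\times(0,1)\times\mathbb R$.*

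*Proof.* Let $C$ be Archimedean and $K=\partial_1C$. The convex functions $\varphi$ and $\psi$ are differentiable outside countable sets, and the level sets of $\varphi(u)+\varphi(v)$ are null. Hence $K(u,v)=\psi'\{\varphi(u)+\varphi(v)\}\varphi'(u)$ almost everywhere. It follows that

$$K(u_1,u_2)K(u_2,u_3)K(u_3,u_1)=K(u_2,u_1)K(u_3,u_2)K(u_1,u_3)$$

whenever the pairs $(u_i,u_j)$ avoid a null set. For $C=M$, both sides vanish at distinct points.

Take the points $u-hx,u,u+hy$. The expression $R_h$ formed from $k_h^C$ then vanishes for almost every $(u,x,y)$, and also for almost every $(u,x)$ when $y=x$. All factors lie in $[0,1]$, so $|R_h|$ is at most the sum of the six corresponding values of $|k_h-k_h^C|$. Integrate at fixed $t$, change variables linearly in each term, minimize over $C$, and integrate over $t$. ∎

Let $h\to0$ along a sequence with $\Delta(h)\to0$. We first show that the velocity is conditionally symmetric. Let $f_1$ be smooth on $[0,1]$, and let $f_2\in C_c^\infty(\mathbb R)$. If $(U,U')\sim C\in\mathcal A$ and $D=(U'-U)/h$, then exchangeability gives

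$$Ef_1(U)f_2(-D)=Ef_1(U')f_2(D)=Ef_1(U)f_2(D)+O(h),$$

uniformly in $C$. Because $Ef_1(U)f_2(D)=-\iint f_1f_2'k_h^C$, we obtain

$$\int_{\mathcal T_h}\big|Ef_1(U_t)\{f_2(D_t)-f_2(-D_t)\}\big|\,dt\lesssim h+\Delta(h).$$

By (S.1), $q(t,u,\cdot)$ is a symmetric distribution for almost every $(t,u)$.

Next, $\int|k_h-q|\,dx\le E(|D_t-V_t|\mid U_t=u)$, so $k_h\to q$ locally in $L^1$. Lemma 1 and the continuity of translation in $u$ show that, for almost every $(t,u)$,

$$q(x)q(y)\{1-q(x+y)\}=\{1-q(x)\}\{1-q(y)\}q(x+y)$$

for almost every $(x,y)$. Right continuity extends this to all $(x,y)$.

On $(0,\infty)$, the function $o=(1-q)/q$ is therefore nonincreasing, tends to zero, and satisfies $o(x+y)=o(x)o(y)$. Either $o\equiv0$, in which case we set $\sigma=0$, or $o(x)=e^{-x/\sigma}$ with $0<\sigma<\infty$. The function $\sigma$ is measurable because $\sigma^2=3\pi^{-2}E(V_t^2\mid U_t=u)$. ∎

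### S2. Proofs of Theorem 2 and Corollary 1

Suppose that (3.3) fails. Then, along a sequence $h\to0$,

$$\delta^2:=\omega(h)^2+\Delta(h)+h^2=o(h),$$

and Theorem 1 applies. Extend $\sigma$ by zero to $u\notin(0,1)$. We show that $\sigma$ cannot depend on $u\in(0,1)$ and cannot jump at the endpoints, so that it vanishes. Because $\sigma$ need not be smooth, we mollify it and keep all remainders quadratic in $\delta$. This device is modeled on the commutator argument of Constantin, E and Titi (1994).

We use the following observation twice. If $f$ is bounded and both $f(v)$ and $vf(v)$ are Lipschitz, then

$$(1+|v|)\,|f(v)-f(v')|\lesssim|v-v'|.\tag{S.2}$$

**Step 1: Regularity of the scale.** Put $\mu(\sigma)=E\{\sigma^2Z^2/(1+\sigma^2Z^2)\}$. For $\eta\in C_c^\infty(\mathcal T)$, let $m(t,u)=\eta(t)\mu(\sigma(t,u))$.

Let $f(v)$ be $v^2/(1+v^2)$ or $v/(1+v^2)$, both of which satisfy (S.2). For $\kappa\in C_c^\infty(\mathbb R^2)$, write $\xi_t=\eta(t)f(V_t)$ and $\zeta_t=\kappa(t,U_t)$, so that $\zeta_t'=\partial_t\kappa+V_t\partial_u\kappa$. By conditional symmetry, $E\int\xi\zeta'\,dt$ equals $\iint m\,\partial_t\kappa$ for the first choice of $f$ and $\iint m\,\partial_u\kappa$ for the second.

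With $\bar\xi_t=h^{-1}\int_0^h\xi_{t+r}\,dr$, integration by parts gives

$$\int\xi\zeta'\,dt=\int(\xi-\bar\xi)\zeta'\,dt-\int\frac{\xi_{t+h}-\xi_t}{h}\,\zeta_t\,dt.$$

By (S.2), the Cauchy–Schwarz inequality, and the uniformity of $U_t$, both partial derivatives satisfy

$$\Big|\iint m\,\partial_i\kappa\Big|\lesssim\delta\,\big(\|\nabla\kappa\|^2+h^{-2}\|\kappa\|^2\big)^{1/2}.$$

The constant does not depend on $\kappa$, so the bound extends to the Sobolev space $H^1(\mathbb R^2)$. Taking $\kappa=(h^{-2}-\nabla^2)^{-1}\partial_im$ and applying Plancherel's identity yields

$$\int_{\mathbb R^2}\frac{h^2|z|^2}{1+h^2|z|^2}\,|\widehat m(z)|^2dz\lesssim\delta^2.$$

Because $\min(4,y)\le5y/(1+y)$ for $y\geq 0$, this gives $\|m(\cdot+e)-m\|\lesssim\delta$ for all $e\in\mathbb R^2$ with $|e|\le h$.

Fix $c\in(0,1)$, and let $\tilde\sigma=\min\{\max(\sigma,c/2),2/c\}$. Since $\mu'$ is continuous and positive on $(0,\infty)$, $\tilde\sigma$ is a Lipschitz function of $\mu(\sigma)$. Let $\sigma_h$ be the convolution of $\tilde\sigma$ with a standard mollifier of radius $h$. For each compact interval $\mathcal T'\subset\mathcal T$, we obtain, in $L^2(\mathcal T'\times\mathbb R)$,

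$$\sup_{|e|\le h}\|\tilde\sigma(\cdot+e)-\tilde\sigma\|+\|\sigma_h-\tilde\sigma\|+h\|\nabla\sigma_h\|\lesssim\delta.\tag{S.3}$$

Also,

$$\min(|\sigma-\lambda|,1)\lesssim|\tilde\sigma-\lambda|\qquad\text{for }\lambda\in[c,1/c].\tag{S.4}$$

**Step 2: A mean-square bound for $k_h-q$.** If $\xi$ is uniform on $[0,1]$ and $\zeta\in[0,1]$ has distribution function $J$, then

$$\int_0^1\{J(p)-p\}^2dp=\int_0^1\{J^{-1}(p)-p\}^2dp\le E(\zeta-\xi)^2.$$

Both integrals equal the integral of $2|p-p'|$ over the region between the graph of $J$ and the diagonal. The inequality is the optimality of the monotone coupling.

Where $\sigma=\tilde\sigma$, apply this conditionally on $U_t=u$, with $\xi=F(V_t/\sigma)$ and $\zeta=F(D_t/\sigma)$. By (S.1), for every fixed $L$,

$$\int_{\mathcal T'}\int_0^1\int_{-L}^L(k_h-q)^2\,1_{[\sigma=\tilde\sigma]}\,dx\,du\,dt\lesssim\delta^2.\tag{S.5}$$

**Step 3: Linearization of Lemma 1.** Let

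$$H(z)=E(Z1_{[Z>z]})=zF(-z)+\log(1+e^{-z}),\qquad G(z)=H(z)\sinh z.$$

Then $H$ is even and $G$ is odd. As $z\to\infty$, $G(z)=(z+1)/2+o(1)$, so $2G(z)-G(2z)\to1/2$. This function is therefore not a multiple of the unbounded function $2\sinh z-\sinh2z$. Hence there is an odd $\chi\in C_c^\infty(\mathbb R)$ with

$$\int\chi(z)(2\sinh z-\sinh2z)\,dz=0,\qquad\int\chi(z)\{2G(z)-G(2z)\}\,dz=1.\tag{S.6}$$

Take $\kappa\in C_c^\infty(\mathcal T\times(0,1))$ and a smooth $w$ that is positive on $(c,1/c)$ and zero elsewhere. Put

$$B(t,u,\lambda)=\kappa(t,u)w(\lambda),\qquad I_h=\iint B(t,u,\sigma_h)\,\partial_u\sigma_h\,dt\,du.$$

Our aim in Steps 3 and 4 is to prove that $hI_h=O(\delta^2)$.

The six factors of $R_h(t,u,x,x)$ are $k_h(t,u+hb_jx,d_jx)$, where $\varepsilon_j$ records the sign of the product containing the factor:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\varepsilon_j$ | $1$ | $1$ | $1$ | $-1$ | $-1$ | $-1$ |
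| $b_j$ | $-1$ | $0$ | $1$ | $0$ | $1$ | $-1$ |
| $d_j$ | $1$ | $1$ | $-2$ | $-1$ | $-1$ | $2$ |

Write $\lambda=\sigma_h(t,u)$ and $\lambda_j=\sigma_h(t,u-hb_jx)$. Whenever $\lambda$ or $\lambda_j$ lies in $[c,1/c]$,

$$|k_h(t,u,d_jx)-F(d_jx/\lambda_j)|\lesssim|k_h-q|(t,u,d_jx)\,1_{[\sigma=\tilde\sigma]}+|\tilde\sigma-\lambda|+|\lambda-\lambda_j|.\tag{S.7}$$

When $\sigma\ne\tilde\sigma$, this holds because the last two terms sum to at least $c/2$. By (S.3) and (S.5), the right side has $L^2$ norm $O(\delta)$ on compact sets of $(t,u,x)$.

Define

$$e_j=\frac{k_h(t,u+hb_jx,d_jx)}{F(d_jx/\lambda)}-1,\qquad\Theta(t,u,\lambda,x)=\frac{B(t,u,\lambda)}{\lambda}\,\chi\Big(\frac x\lambda\Big).$$

Because $F(z)^2F(-2z)=F(-z)^2F(2z)$, expanding the two products gives

$$\Big|\sum_j\varepsilon_je_j\Big|\lesssim|R_h(t,u,x,x)|+\sum_je_j^2\qquad\text{where }\Theta\ne0.\tag{S.8}$$

By Lemma 1, and by (S.7) after the substitution $u\mapsto u-hb_jx$, we have $\sum_j\varepsilon_j\int\Theta e_j=O(\delta^2)$. The integrals here are over $(t,u,x)$.

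Let $A_j(t,u,\lambda,x)=\Theta(t,u,\lambda,x)/F(d_jx/\lambda)$. The same substitution gives

$$\int\Theta e_j=\int A_j(t,u-hb_jx,\lambda_j,x)\,\{k_h(t,u,d_jx)-F(d_jx/\lambda_j)\}.$$

Replacing the coefficient with $A_j=A_j(t,u,\lambda,x)$ changes it by $O(h+|\lambda-\lambda_j|)$, and only on a set where (S.7) applies. The resulting error is $O(\delta^2)$. Thus

$$T_1+T_2+T_3=O(\delta^2),\tag{S.9}$$

where

$$\begin{aligned}T_1&=\sum_j\varepsilon_j\int A_j\,(k_h-q)(t,u,d_jx),\\T_2&=\sum_j\varepsilon_j\int A_j\,\{q(t,u,d_jx)-F(d_jx/\lambda)\},\\T_3&=\sum_j\varepsilon_j\int A_j\,\{F(d_jx/\lambda)-F(d_jx/\lambda_j)\}.\end{aligned}$$

**Step 4: Evaluation of the three terms.** For $x\ne0$, we have $q(x)^2q(-2x)=q(-x)^2q(2x)$, including when $\sigma=0$. The expansion used in (S.8), together with (S.4), gives

$$|T_2|\lesssim\|\tilde\sigma-\sigma_h\|^2\lesssim\delta^2.\tag{S.10}$$

For $T_3$, expand to first order in

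$$\lambda-\lambda_j=hb_jx\int_0^1\partial_u\sigma_h(t,u-\tau hb_jx)\,d\tau,$$

and move the shift in $u$ onto the coefficient. By (S.3), the Taylor remainder and the error from then removing the shift are both $O(\delta^2)$. With $z=x/\lambda$, we have

$$x\,\partial_\lambda\log F(d_jx/\lambda)=-d_jz^2F(-d_jz),\qquad\sum_j\varepsilon_jb_jd_jF(-d_jz)=\tanh\frac z2-2\tanh z.$$

Therefore

$$T_3=hI_h\int\chi(z)\,z^2\Big(2\tanh z-\tanh\frac z2\Big)dz+O(\delta^2).\tag{S.11}$$

For $T_1$, put

$$\beta(z)=\sum_j\frac{\varepsilon_j}{|d_j|}\chi\Big(\frac z{d_j}\Big)=4\chi(z)-\chi(z/2),\qquad\Psi(z)=\int_z^\infty\frac{\beta(y)}{F(y)}\,dy.$$

The function $\beta$ is odd, and for every continuous $f$,

$$\int\beta f=2\int\chi(z)\{2f(z)-f(2z)\}\,dz.\tag{S.12}$$

By (S.6), $\int\beta/F=-\int\beta\sinh=0$, so $\Psi$ has compact support.

Let $\Phi(t,u,\lambda,v)=B(t,u,\lambda)\Psi(v/\lambda)$ and $P_t=(t,U_t,\sigma_h(t,U_t))$. Substituting $y=d_jx$ and using Fubini's theorem gives

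$$T_1=E\int\{\Phi(P_t,D_t)-\Phi(P_t,V_t)\}\,dt.$$

Since $D_t$ is the average of $V_{t+r}$ over $0\le r\le h$, we may replace $\Phi(P_t,D_t)$ with the average of $\Phi(P_t,V_{t+r})$. In the Taylor expansion about $D_t$, the linear term averages to zero, so the total error is $O(\omega(h)^2)$.

Let $\nabla\Phi$ be the gradient in the first three arguments. Shifting time twice gives the pathwise identity

$$\begin{aligned}\int\{\Phi(P_t,V_{t+r})-\Phi(P_t,V_t)\}\,dt&=\int\{\Phi(P_{t-r},V_t)-\Phi(P_t,V_t)\}\,dt\\&=-\int_0^r\!\!\int\nabla\Phi(P_t,V_{t+\tau})\cdot P_t'\,dt\,d\tau.\end{aligned}$$

Here $|P_t'|\lesssim(1+|V_t|)\{1+|\nabla\sigma_h(t,U_t)|\}$. By (S.2) and (S.3), replacing $V_{t+\tau}$ with $V_t$ costs $O\{h\delta(1+\delta/h)\}=O(\delta^2)$ in expectation. Averaging over $r$, we find

$$T_1=-\frac h2\,E\int\nabla\Phi(P_t,V_t)\cdot P_t'\,dt+O(\delta^2).$$

Given $U_t=u$, the variable $V_t$ is distributed as $\sigma Z$. The functions $\nabla\Phi$ and $v\nabla\Phi$ are bounded and Lipschitz in $v$, and vanish unless $\lambda\in[c,1/c]$. By (S.3) and (S.4), we may replace $\sigma Z$ with $\sigma_hZ$ at a further cost of $O(\delta^2)$. With $B_h(t,u)=B(t,u,\sigma_h(t,u))$, the integrand becomes

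$$\Psi(Z)\,(\partial_tB_h+\sigma_hZ\,\partial_uB_h)-\frac{B_h}{\sigma_h}\,Z\Psi'(Z)\,(\partial_t\sigma_h+\sigma_hZ\,\partial_u\sigma_h).$$

The term in $\partial_tB_h$ integrates to zero. The term in $\partial_t\sigma_h$ has mean zero, because $E\{Z\Psi'(Z)\}=-\frac12\int z\beta(z)\,dz=0$ by (S.12). Integration by parts in $u$ then gives

$$T_1=\frac h2I_h\,E\{Z\Psi(Z)+Z^2\Psi'(Z)\}+O(\delta^2).$$

Using $F'=F(1-F)$ and parity,

$$E\{Z\Psi(Z)\}=-\int\frac{\beta H}F=\int\beta G,\qquad E\{Z^2\Psi'(Z)\}=\frac12\int\beta(z)z^2\tanh\frac z2\,dz.$$

By (S.12),

$$T_1=hI_h\int\chi(z)\Big\{2G(z)-G(2z)+z^2\Big(\tanh\frac z2-2\tanh z\Big)\Big\}dz+O(\delta^2).\tag{S.13}$$

The hyperbolic tangents in (S.11) and (S.13) cancel. Equations (S.6), (S.9), and (S.10) now yield $hI_h=O(\delta^2)$.

**Step 5: Conclusion.** Let $W(\lambda)=\int_0^\lambda w$. Then $I_h=-\iint W(\sigma_h)\,\partial_u\kappa$. Since $\delta^2=o(h)$, (S.3) gives $\iint W(\tilde\sigma)\,\partial_u\kappa=0$ for every test function $\kappa$. Hence $W(\tilde\sigma(t,u))=W_0(t)$ almost everywhere on $\mathcal T\times(0,1)$, for some function $W_0$.

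For $u\notin(0,1)$, we have $W(\tilde\sigma)=W(c/2)=0$. Applying (S.3) with $e=(0,h)$ gives

$$2h\int_{\mathcal T'}W_0(t)^2dt\lesssim\delta^2=o(h).$$

Thus $W_0=0$, so $\sigma\le c$ almost everywhere. Because $c$ is arbitrary, $V=0$ almost everywhere. This contradicts C2 and proves Theorem 2. ∎

Corollary 1(a) and the first claim in (b) are immediate. The inner double integral in (3.2) is at most twice the total variation distance between $C_{t,t+h}$ and $C$. By Pinsker's inequality, it is at most $(2\,\mathrm{KL})^{1/2}$. The Cauchy–Schwarz inequality then bounds the left side of (3.4) below by $\Delta(h)^2/(2|\mathcal T|)$. ∎

### S3. Proof of Theorem 3

Let $g(u)=1$ for the Frank family and $g(u)=u$ for the Clayton family. Put

$$L(x)=\log(1+e^{-|x|}),\qquad N(x,y)=\log(e^x+e^y-1)-\max(x,y).$$

**Lemma 2.** *Let $(U,U')$ have a Frank or Clayton copula $C$, and let $\theta\to\infty$.*

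*(a) $(U,\theta(U'-U))$ converges in law to $(U,g(U)Z)$, with $Z$ independent of $U$, and $\theta\|U'-U\|\to\|g(U)Z\|$. Also, $\theta\{u-C(u,u)\}\to g(u)\log2$ for $0<u<1$.*

*(b) If $\theta\lambda\to1/b\in(0,\infty)$, then $\lambda^{-1}(M-C)(1-\lambda x,1-\lambda y)\to bN(x/b,y/b)$ for $x,y\ge0$.*

*Proof.* For the Frank and Clayton families, respectively, $u-C(u,v)$ equals

$$\frac1\theta\log\Big\{1+\frac{(e^{\theta u}-1)(e^{-\theta v}-e^{-\theta})}{1-e^{-\theta}}\Big\}\qquad\text{and}\qquad u\big[1-\{1+(u/v)^\theta-u^\theta\}^{-1/\theta}\big].$$

These formulas give (b) directly. They also give

$$\partial_1C(u,u+x/\theta)\to F\{x/g(u)\},\qquad\theta\,(M-C)(u,u+x/\theta)\to g(u)L\{x/g(u)\},$$

and the bound $0\le\theta(M-C)(u,v)\le e^{-\theta|u-v|}$. The first limit proves convergence in law.

For smooth $f$, Hoeffding's covariance identity reads

$$E\{f(U)-f(U')\}^2=2\iint f'(u)f'(v)\,(M-C)(u,v)\,du\,dv.\tag{S.14}$$

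Taking $f(u)=u$ and using dominated convergence gives $\theta^2\|U-U'\|^2\to(\pi^2/3)\int_0^1g^2=\|g(U)Z\|^2$. ∎

Suppose that Theorem 3 is false. Then there is a sequence of quadruples with $r\to0$ and $\|U_i-U_j\|/r\to|i-j|$. All six parameters $\theta_{ij}$ tend to infinity. Passing to a subsequence, we may fix the family of each pair.

The three vectors $(U_i-U_{i-1})/r$ have norms tending to one, and their sum has norm tending to three. Their differences therefore tend to zero in $L^2$. Hence the six pairs $(U_i,(U_j-U_i)/\|U_j-U_i\|)$, $i<j$, have a common limit law. By Lemma 2(a), this law distinguishes the two families. All six copulas thus belong to one family, and $\theta_{01}/\theta_{ij}\to|i-j|$.

Choose an odd $\phi\in C_c^\infty(\mathbb R)$ with $\phi(x)=x$ near zero. Fix $b>0$, and set

$$\lambda=\frac1{b\,\theta_{01}},\qquad f_i=\int_0^{(1-U_i)/\lambda}\phi(x)\,dx.$$

We have $0\le(M-C)(1-\lambda x,1-\lambda y)\le\lambda\min(x,y)$. Therefore (S.14), Lemma 2(b), and dominated convergence give $\lambda^{-1}E(f_i-f_j)^2\to\Gamma(|i-j|b)$, where

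$$\Gamma(b)=2b\int_0^\infty\!\!\int_0^\infty\phi(x)\phi(y)N(x/b,y/b)\,dx\,dy.$$

Expanding $E(f_0-3f_1+3f_2-f_3)^2\ge0$ in squared differences yields

$$15\,\Gamma(b)-6\,\Gamma(2b)+\Gamma(3b)\ge0\qquad\text{for every }b>0.\tag{S.15}$$

Now write $N(x,y)=L(x-y)-L(x+y)-N_0(x,y)$, where

$$N_0(x,y)=\log\Big(1+\frac1{e^x+e^y-1}\Big)-\log(1+e^{-x-y}).$$

For $x,y>0$, we have $e^{x+y}>e^x+e^y-1$, and hence $0<N_0(x,y)\le e^{-\max(x,y)}$. Let $\varrho(z)=\int\phi(x)\phi(x+z)\,dx$, which is smooth and even. Because $\phi$ is odd,

$$\begin{aligned}\Gamma(b)&=b^2\int_{\mathbb R}L(z)\varrho(bz)\,dz-2b^3\int_0^\infty\!\!\int_0^\infty\phi(bx)\phi(by)N_0(x,y)\,dx\,dy\\&=c_2b^2+c_4b^4-c_5b^5+o(b^5)\end{aligned}$$

as $b\to0$, where $c_5=2\int_0^\infty\!\int_0^\infty xyN_0(x,y)\,dx\,dy>0$.

The expression $15-6\cdot2^n+3^n$ is zero for $n=2,4$ and equals $66$ for $n=5$. The left side of (S.15) is therefore $-66c_5b^5+o(b^5)$, which is negative for small $b$. This is a contradiction. ∎

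### S4. Proof of Theorem 4

Excluding nearly collinear points is a known route to a power gain in metric geometry; see Tyson and Wu (2005). We give the argument needed here.

With $\epsilon$ from Theorem 3, choose an integer $K$ with $\epsilon\lfloor K/3\rfloor\ge1$, and choose $p>1$ with $K^p<K+1$. Define the size of $[s,t]$ to be $\|U_t-U_s\|$. It is continuous in $(s,t)$, because $U$ is bounded and continuous in probability.

We claim that an interval $[s,t]$ of size $Kr$, with $0<r\le\epsilon$, contains $K+1$ nonoverlapping intervals of size $r$. Let $s_0=s$, and let $s_{i+1}$ be the first time in $(s_i,t]$ at which $[s_i,s_{i+1}]$ has size $r$. By uniform continuity, this construction stops after finitely many steps, say $n$. The remaining interval has size less than $r$.

Any three consecutive steps span an interval of size at most $(3-\epsilon)r$. Otherwise, the triangle inequality would give (3.5) for their four endpoints, and none of the six copulas would be $M$. Thus

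$$K<n+1-\epsilon\lfloor n/3\rfloor.$$

The right side increases with $n$ and is at most $K$ when $n=K$. Hence $n\ge K+1$, proving the claim.

By C2 and continuity, some interval has size $r_0\in(0,\epsilon]$. Iterating the claim gives, for each $j$, a deterministic collection of $(K+1)^j$ nonoverlapping intervals of size $r_j=r_0K^{-j}$.

By Lemma 2(a), each such interval satisfies $P(|U_t-U_s|\le\eta r_j)\le\pi(\eta)+o(1)$, uniformly as $j\to\infty$, where $\pi(\eta)\to0$ as $\eta\to0$. By Markov's inequality, with probability at least $1-2\pi(\eta)-o(1)$, at least half of the increments exceed $\eta r_j$ in absolute value. On that event,

$$\sum|U_t-U_s|^p\ge\tfrac12(\eta r_0)^p\{(K+1)/K^p\}^j.$$

These sums therefore tend to infinity in probability, so their supremum is infinite almost surely.

Finally, one interval in the $j$th collection has length at most $|\mathcal T|(K+1)^{-j}$. By Lemma 2(a) and (2.1), it satisfies $1-RTP_{\alpha,\alpha}(s,t)\ge c_\alpha r_j$ for large $j$, with $c_\alpha>0$. Since $(K+1)^{1/p}>K$, this proves (3.6). ∎

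### S5. Proof of Theorem 5

If $(U,U')$ has a Gumbel copula, then $\varphi(U)/\{\varphi(U)+\varphi(U')\}$ is uniform (Genest and Rivest (1993)). Equivalently, writing $U=\Lambda(X)$ and $U'=\Lambda(X^*)$,

$$\theta(X^*-X)\ \text{ is standard logistic.}\tag{S.16}$$

**(a)** With $x=h^2$, the reciprocal of $a(h)^2/\{k-a(h)\}$ is

$$kx^{-1}+(2k-1)x^{-1/2}+k-1,$$

which is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song and Vondraček (2012, Thm. 7.3)). Each coefficient in (4.1) is therefore a nonnegative mixture of the variograms $h^2$ and $1-e^{-\lambda h^2}$, $\lambda>0$. The $k$th coefficient is at most $2h^2/k^2$, so $\gamma$ is almost surely a finite variogram, and $W$ exists.

The Poisson void formula and a Gaussian change of measure give

$$-\log P(X_s\le x,X_t\le y)=E\max(e^{-x},e^{-y+\zeta}),$$

where, given $\gamma$, the variable $\zeta$ is normal with variance $\gamma(t-s)$ and mean $-\gamma(t-s)/2$. For $a=a(t-s)$ and $0\le z\le1$,

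$$Ee^{z\zeta}=\prod_{k\ge1}\frac{k(k-a)}{(k-az)(k-a+az)}=\frac{\Gamma(1-az)\,\Gamma(1-a+az)}{\Gamma(1-a)}=E(R_1^{1-z}R_2^z).$$

Here $\Gamma$ is the gamma function and $R_i=E_i^{-a}/\Gamma(1-a)$. Thus $e^\zeta$ has the law of $R_2/R_1$ under the measure $R_1\,dP$. It follows that

$$E\max(e^{-x},e^{-y+\zeta})=E\max(e^{-x}R_1,e^{-y}R_2)=(e^{-x/a}+e^{-y/a})^a.$$

This identifies the margins as $\Lambda$ and the copula as Gumbel with $\theta=1/a$. In particular, C2 holds.

By (S.16), $v(h):=E(X_{t+h}-X_t)^2=\pi^2h^2/\{3(1+|h|)^2\}$. This function has a Lipschitz second derivative. Hence $X$ has a mean-square derivative $X'$, which is standard logistic, and

$$E(X'_{t+h}-X'_t)^2=v''(0)-v''(h)=O(|h|).$$

Condition C1 holds with $V_t=\Lambda'(X_t)X_t'$. Since $\Lambda'$ and $\Lambda''$ are bounded,

$$\|V_{t+h}-V_t\|\lesssim\|X'_{t+h}-X'_t\|+\{E(X_t')^4\,E(X_{t+h}-X_t)^4\}^{1/4}\lesssim h^{1/2}.$$

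Theorem 2 supplies the matching lower bound.

**(b)** The equation for $Q$ is Hamiltonian, with energy $Q+e^{-Q}+(Q')^2/2$. Its level sets are compact, so its solutions are global and smooth. The initial density is proportional to the exponential of minus the energy, and is therefore invariant.

Thus $X_t\sim\Lambda$ is independent of $X'_t=\nu Q'(\nu t)$. The latter has characteristic function $\prod_k(1+z^2/k^2)^{-1}=\pi z/\sinh(\pi z)$, so it is standard logistic. Conditions C1–C2 follow. The rank acceleration

$$V_t'=\Lambda''(X_t)(X_t')^2+\Lambda'(X_t)\,\nu^2(e^{-X_t}-1)$$

is bounded in $L^2$. Hence $\omega(h)=O(h)$ and $\iint|k_h-q|\,dx\,du=O(h)$, uniformly in $t$. Here $q(t,\Lambda(x),\cdot)$ is the distribution function of $\Lambda'(x)Z$.

Now let $(X,X^*)$ have margins $\Lambda$ and the Gumbel copula $C$ with $\theta=1/h\ge2$. Given $X=x$, the variable $Z^*=(X^*-X)/h$ has distribution function

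$$F(z)(1+y)\exp(-ye^{-x}),\qquad y=F(z)^{-h}-1.$$

This differs from $F(z)$ by at most

$$(1+e^{-x})\,yF(z)\le h\,(1+e^{-x})\,F(z)^{1/2}\log\{1/F(z)\},$$

whose integral with respect to $dz\,d\Lambda(x)$ is $O(h)$. Moreover,

$$\big|\{\Lambda(X^*)-\Lambda(X)\}/h-\Lambda'(X)Z^*\big|\lesssim h(Z^*)^2,$$

and $E(Z^*)^2=\pi^2/3$ by (S.16). Hence $\iint|k_h^C-q|\,dx\,du=O(h)$, and so $\Delta(h)=O(h)$. Theorem 2 again supplies the lower bound. ∎

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B* **36**, 99–102.

Barndorff-Nielsen, O., Kent, J. and Sørensen, M. (1982). Normal variance-mean mixtures and $z$ distributions. *International Statistical Review* **50**, 145–159.

Bücher, A. and Klein, N. (2026). Copulas for geostatistical data: Foundations, modeling principles and statistical inference. arXiv:2607.23063.

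Chen, Y., Dawson, M. and Müller, H.-G. (2020). Rank dynamics for functional data. arXiv:1810.06655.

Constantin, P., E, W. and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* **165**, 207–209.

Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. *Bernoulli* **21**, 38–61.

Genest, C. and MacKay, R. J. (1986). Copules archimédiennes et familles de lois bidimensionnelles dont les marges sont données. *Canadian Journal of Statistics* **14**, 145–159.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association* **88**, 1034–1043.

Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman and Hall.

Lagerås, A. N. (2010). Copulas for Markovian dependence. *Bernoulli* **16**, 331–342.

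McNeil, A. J. (2008). Sampling nested Archimedean copulas. *Journal of Statistical Computation and Simulation* **78**, 567–581.

Nelsen, R. B. (2006). *An Introduction to Copulas*. 2nd Edition. Springer.

Rice, J. A. and Wu, C. O. (2001). Nonparametric mixed effects models for unequally sampled noisy curves. *Biometrics* **57**, 253–259.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*. 2nd Edition. De Gruyter.

Tyson, J. T. and Wu, J.-M. (2005). Characterizations of snowflake metric spaces. *Annales Academiae Scientiarum Fennicae Mathematica* **30**, 313–336.

Wu, C. O. and Tian, X. (2013). Nonparametric estimation of conditional distribution functions and rank-tracking probabilities with longitudinal data. *Journal of Statistical Theory and Practice* **7**, 259–284.

Zhang, X., Wu, M. and Wu, C. O. (2024). Dynamic copula-based nonparametric estimation of rank-tracking probabilities with longitudinal data. *Statistica Sinica* **34**, 889–909.
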